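# The complexity of uniformly rapid infeasibility detection for analytic optimization problems on a box

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how fast infeasibility can be detected without regularity assumptions, and uniformly as a problem approaches feasibility. The problems have $n$ variables in a box. They belong to a compact, finite-dimensional, real analytic family that is unknown to the algorithm. We give one deterministic algorithm, with no feasibility tolerance and using only exact function values, that reaches the global least violation and the optimal value to accuracy $\varepsilon$ within $CL^n$ evaluations, where $L=\log\log(1/\varepsilon)$. The constant $C$ is not explicit. It depends on the family, but not on the member being solved. Conversely, for every deterministic method using derivatives up to a fixed order, there is such a family on which it needs $\Omega((L/\log L)^n)$ evaluations for arbitrarily small $\varepsilon$. This applies both to finding an approximately feasible or infeasible stationary point and to telling feasibility from a violation of order $\varepsilon$. In this model a uniform superlinear rate is therefore always attainable, while a uniform order of convergence greater than one is impossible for $n\ge2$. The algorithm is a theoretical construction and is not intended for implementation.

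**KEYWORDS**

infeasibility detection, nonlinear optimization, superlinear convergence, evaluation complexity, analytic functions

## 1. Introduction

Infeasible problems seldom come alone. They arise when the parameters of a model are varied or when a domain is subdivided, so a solver meets a whole family of problems, some feasible and some barely infeasible. Two things are then wanted. The effort should remain small as the least constraint violation tends to zero, and a verdict of infeasibility should reflect the problem rather than a local minimizer of the violation.

Fast local convergence to an infeasible stationary point was established for sequential quadratic programming by Byrd et al. [7] and Burke et al. [6], and for interior point methods by Armand and Tran [1] and Dai et al. [8]. These analyses assume second order conditions and strict complementarity at the limit. For degenerate problems, there are the power series endgame of Morgan et al. [15] and its recent superlinear version for corank-one systems [10]. There are also analytic reparametrizations of central paths [2] and superlinear methods for semidefinite optimization [14]. All these rates describe the end of a run on one fixed problem. A uniform bound of order $\log\log(1/\varepsilon)$ is due to Renegar [17] for polynomials of fixed degree whose coefficients are given. For analytic functions known only through evaluations, the best uniform bound without regularity of which we are aware is the bound $O((\log(1/\varepsilon))^n)$ given by polynomial interpolation.

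The method of [1] leaves its detection phase once the violation falls below a fixed tolerance. Its authors ask for an interior point algorithm that is superlinear in all cases, including nearly feasible ones. We consider the uniform version of this question, for compact analytic families on a box, and we count evaluations in exact arithmetic. With $L=\log\log(1/\varepsilon)$, the answer is $L^{n+o(1)}$.

- Theorem 3.8 shows that $CL^n$ function values suffice to solve every member of the family globally, whether it is feasible or not. No constraint qualification, second order condition or isolation of solutions is assumed.
- Theorem 4.3 shows that no deterministic method using derivatives of bounded order can lower the exponent $n$ on all families, even if only a stationary point is requested.

The exponent has a simple origin. Near a degenerate member of the family, one constraint may be observable only very close to the zero set of another. Each Newton step on the first then requires a new Newton solve for the second, and this can be nested $n$ times.

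Our algorithm evaluates the functions only in the interior of the box, but it is not a barrier method. It interleaves countably many simple routines, as in Levin's universal search [11]. The main work is to prove that finitely many routines, with at most $n$ nested Newton loops, solve the whole family. For this we prove a preparation theorem in the spirit of Parusiński [16] and Lion and Rolin [13], on cells made of discs and annuli as in [4]. The new point is that the cells can be computed from few real function values of a single member of the family. The reduction of multiplicity follows Bierstone and Milman [3], and the use of implicit functions in place of Weierstrass preparation is familiar from [18]. The lower bound extends to nested problems the classical device of perturbing a function by a polynomial that vanishes at the earlier iterates [5].

Section 2 describes the algorithm and Section 3 proves its convergence rate. Section 4 contains the lower bound, and Section 5 discusses the limits of the results.

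**Notation**

We set $X=[-1,1]^n$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We define $L(\varepsilon)=\log\log(1/\varepsilon)$ for $0<\varepsilon\le e^{-e}$, and $L(\varepsilon)=1$ for larger $\varepsilon$. The letter $C$ denotes constants whose value may change from line to line. A *convergent series* is a real power series that converges near the origin.

## 2. Algorithm

Consider the problems

$$\underset{x\in X}{\text{minimize}}\ f_p(x)\quad\text{subject to}\quad c_p(x)=0,\tag{1}$$

where $c_p$ takes values in $\mathbb R^m$.

**Assumption 1.** *The parameter $p$ lies in a compact subset $P$ of a Euclidean space, and $(p,x)\mapsto(f_p(x),c_p(x))$ is real analytic on a neighborhood of $P\times X$.*

We call this an *analytic family*. The algorithm knows only $n$ and $m$. One *evaluation* returns $(f_p(x),c_p(x))$ at a chosen point $x\in X$. Let

$$\delta_p=\min_X\|c_p\|,\qquad f_p^*=\min\{f_p(x):x\in X,\ \|c_p(x)\|=\delta_p\}.$$

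A point $x\in X$ is an *$\varepsilon$-solution* if

$$\|c_p(x)\|\le\delta_p+\varepsilon\quad\text{and}\quad f_p(x)\le f_p^*+\varepsilon .$$

When $c_p(x)\ne0$, stationarity of the violation is measured by

$$\chi_p(x)=\max\{-d^\top\nabla\|c_p\|(x):\ \|d\|\le1,\ x+d\in X\}.$$

As in [1], a feasibility parameter $\rho>0$ balances the objective against the constraints. We remove the bounds by a change of variables and define, for $z\in\mathbb R^n$,

$$[\xi_\rho(z)]_i=(1-\rho^2)\frac{2z_i}{1+z_i^2},\qquad \varphi_{p,\rho}(z)=\rho f_p(\xi_\rho(z))+\|c_p(\xi_\rho(z))\|^2 .$$

This function attains its minimum over $\mathbb R^n$ at a point of $[-1,1]^n$.

For an integer $\ell\ge1$, let $\varepsilon(\ell)=2^{-2^\ell}$ and $\rho=\varepsilon(\ell)^3$. A *routine* is a finite program without branching, built from the following elements:

- rational constants and the number $\varepsilon(\ell)$;
- assignments, arithmetic operations and rational powers of positive numbers;
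- evaluations at points $\xi_\rho(z)$;
- loops "repeat $\ell$ times", which may be nested.

An undefined operation returns zero. The number of operations of a routine depends only on $\ell$. There are countably many routines that return a vector of $\mathbb R^n$, and we fix an enumeration $R_1,R_2,\dots$ of them.

**Algorithm 1**

1. For each $i\ge1$, thread $i$ does the following for $\ell=1,2,4,8,\dots$ It runs $R_i$, obtains a vector $z$, and makes an evaluation at $\xi_\rho(z)$.
2. At time $s=1,2,\dots$, perform one operation of thread $i$, where $2^{i-1}$ is the largest power of two dividing $s$.
3. After the $N$th evaluation, set $\zeta_N=\exp(-\exp((N/\log(N+2))^{1/n}))$. The current verdict is "feasible" if some evaluated point satisfies $\|c_p(x)\|\le\zeta_N$, and "infeasible" otherwise.

The algorithm has no input tolerance, and the verdict has no influence on the iterates.

**Lemma 2.1.** *Under Assumption 1, the following holds for all large $\ell$ and all $p\in P$. If*

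$$\varphi_{p,\rho}(z)\le\min\varphi_{p,\rho}+\rho^2,\tag{2}$$

*then $x=\xi_\rho(z)$ is an $\varepsilon(\ell)$-solution.*

*Proof.* Let $x^*$ attain $f^*_p$. The point $(1-\rho^2)x^*$ is in the range of $\xi_\rho$, so

$$\rho f_p(x)+\|c_p(x)\|^2\le\rho f_p^*+\delta_p^2+C\rho^2.$$

Since $\|c_p(x)\|\ge\delta_p$, we get $f_p(x)\le f_p^*+C\rho$. Since $f$ is bounded, we also get $\|c_p(x)\|^2\le\delta_p^2+C\rho$. It remains to recall that $\rho=\varepsilon(\ell)^3$. □

## 3. Global convergence analysis

Uniformity will follow from a compactness argument. We show that along any sequence of problems and accuracies, one routine with $O(\ell^n)$ operations achieves (2) infinitely often.

### 3.1. Definitions and basic results

Fix sequences $p_k\in P$ and $\ell_k\to\infty$, and a nonprincipal ultrafilter on the indices. "For almost all $k$" refers to this ultrafilter. Until the end of Lemma 3.7, $\varepsilon$ denotes the sequence $\varepsilon(\ell_k)$.

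Consider the real sequences that are bounded by $\varepsilon^{-M}$, for some $M$ and almost all $k$. Call such a sequence *negligible* if, for every $M$, it is bounded by $\varepsilon^M$ for almost all $k$. The quotient by the negligible sequences is Robinson's asymptotic field $K$ [12]. It is an ordered field containing $\mathbb R$, and its positive elements have rational powers. Every nonzero element lies between $\varepsilon^M$ and $\varepsilon^{-M}$ in absolute value, for some $M$.

An element is *bounded* if its absolute value is less than some positive real number, and *infinitesimal* if its absolute value is less than every positive real number. A bounded element $a$ differs by an infinitesimal from a real number $\operatorname{st}(a)$. Convergent series can be evaluated termwise in $k$ at all sufficiently small arguments in $K$.

**Cells.** A cell of length $0$ is a point. A cell $D$ of length $j\le n$ is obtained from a cell $D'$ of length $j-1$, called its *base*, by adding to the coordinates $t'$ of $D'$ a coordinate $t_j$ of one of three types.

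- A *point*: $t_j=0$.
- A *disc* with center $s\in\mathbb R$. It has one *parameter*, $t_j-s$.
- An *annulus* with radii $a$ and $b$. Here $t_j>0$, and there are two parameters, $a(t')/t_j$ and $t_j/b(t')$. The radii are monomials on $D'$ whose coefficients are computable in the sense defined below, and $a/b$ is infinitesimal at every point of $D'$.

A *monomial* is a function $\gamma\prod t_i^{\alpha_i}$, where $\gamma\in K$ is positive, the exponents are rational, and only annulus coordinates occur.

As a set, $D$ consists of the points of $K^j$ at which all parameters are infinitesimal. For real $\eta>0$, the larger set $D(\eta)$ consists of the points at which all parameters are at most $\eta$ in absolute value. A *function on $D$* is a function defined on some $D(\eta)$. Two functions are identified if they agree on some $D(\eta)$.

A function is *analytic* if it has the form $G(v)$. Here $G$ is a convergent series and $v$ is a finite list of infinitesimal constants, disc parameters and positive rational powers of annulus parameters. Its *residue* $G(0)$ is the standard part of its value at any point of $D$. It is *small* if the residue is zero, and a *unit* otherwise. A function is *prepared* if it is zero or the product of a monomial and a unit.

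Analytic functions form a ring $\mathcal A(D)$ that contains the bounded constants. A convergent series of small functions is analytic, and so are the rational powers of a positive unit. We write $\mathcal M(D)=\mathcal A(D)[1/\varepsilon]$.

By choosing sequences that represent the constants, we obtain real regions $D_k(\eta)$ and real *representatives* $g_k$ of any $g\in\mathcal M(D)$. On $D_k(\eta)$, the annulus coordinates lie between $\varepsilon^C$ and $\varepsilon^{-C}$. Hence each derivative of $g_k$ is bounded by a power of $1/\varepsilon$. We shall also use the following principle.

**(U)** *Suppose that, along every sequence of points of $D_k(\eta)$, an inequality holds for almost all $k$. Then, for almost all $k$, it holds at all points of $D_k(\eta)$.*

Indeed, one could otherwise select a violating point for almost every $k$.

**Lemma 3.1.** *A monomial whose values on $D$ are bounded is the product of a bounded constant and nonnegative rational powers of annulus parameters. Consequently, every monomial belongs to $\mathcal M(D)$. Moreover, a positive prepared function that is bounded on $D$ is analytic, and so are its positive rational powers.*

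*Proof.* We use induction on the length. If the monomial does not involve $t_j$, there is nothing to do. Suppose that it is $\mu(t')t_j^\alpha$ with $\alpha>0$, and write it as $\mu b^\alpha\,(t_j/b)^\alpha$.

Assume that $\mu b^\alpha$ takes an unbounded value $\Omega$ at some $t'\in D'$. Choose $t_j=\lambda b(t')$ with $\lambda=\max\{(a/b)^{1/2},\Omega^{-1/(2\alpha)}\}$. This gives a point of $D$ at which the monomial is at least $\Omega^{1/2}$, a contradiction. So the induction hypothesis applies to $\mu b^\alpha$. The case $\alpha<0$ is symmetric.

For the consequences, note that any monomial becomes bounded after multiplication by a suitable power of $\varepsilon$. □

**Computable functions.** Let $D$ have length $j$. A function $g\in\mathcal M(D)$ is *computable* if there is $\eta>0$ such that, for every $M$, some routine with inputs $t_1,\dots,t_j$ has the following properties.

- It is divided into stages $0,\dots,j$. Stage $i$ performs $O(\ell^{n-i})$ operations and does not overwrite the results of earlier stages. The input $t_i$ is first read at stage $i$.
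- Take any sequence of inputs representing a point $t\in D(\eta)$, and run the routine with $\ell=\ell_k$ on problem $p_k$. For almost all $k$, the output is within $\varepsilon^M$ of a given representative of $g(t)$.

The case $j=0$ defines computable constants. The purpose of the stages is that changing $t_j$ alone costs only $O(\ell^{n-j})$ further operations.

**Lemma 3.2.**

*(i) Sums, products and partial derivatives of computable functions are computable. So are inverses of nonzero computable prepared functions, and rational powers of positive ones.*

*(ii) Let $g$ be computable, with constant $\eta$. Replace each $t_i$ by a computable function of the first $i$ coordinates of another cell, or replace only $t_j$ by a computable function of $t'$. If the substituted values lie in $D(\eta/2)$, and the resulting function is in $\mathcal M$, then it is computable.*

*(iii) Every $D(\eta)$ contains a point with computable coordinates.*

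*(iv) The monomial of a nonzero computable prepared function can be chosen with a computable coefficient.*

*Proof.* In (i) and (ii), run finitely many routines side by side, stage by stage, with a larger value of $M$. Use difference quotients with step a high power of $\varepsilon$ for derivatives. Errors are amplified by at most a fixed power of $1/\varepsilon$, because of the derivative bounds and because a nonzero prepared function is at least $\varepsilon^C$ in absolute value. In the second case of (ii), stage $j$ is merged into stage $j-1$.

For (iii), take a computable point of $D'(\eta')$ with $\eta'$ small. Complete it by a rational number near the center for a disc, and by $\sqrt{ab}$ for an annulus.

For (iv), let $g=\gamma t^\alpha U$ and evaluate $|g|/t^\alpha$ at a point given by (iii). The result is a computable constant whose ratio to $\gamma$ is a unit. □

**Refinements.** From now on, every cell carries a marked point $\tau\in D$. A *refinement* is a map $\Phi:\widetilde D\to D$ between cells of the same length such that:

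- it sends the marked point to the marked point;
- each $\Phi_i$ is a computable function of the first $i$ coordinates, and is zero when $t_i$ is a point;
- the parameters of $D$ pull back to small functions;
- the annulus coordinates of $D$ pull back to positive prepared functions.

By Lemmas 3.1 and 3.2, pulling back preserves analytic, small, prepared and computable functions, as well as units. Hence refinements can be composed. We keep the same name for a function and its pullback.

A refinement of the base extends to $D$ with the last coordinate unchanged. For an annulus, the radii pull back to computable prepared functions, and we replace them by their monomials.

### 3.2. Preparation by evaluations

We shall prove the following statement for $j=0,\dots,n$.

**(H$_j$)** *Any finite set of computable functions on a marked cell of length $j$ becomes prepared after a refinement.*

Statement (H$_0$) is immediate. In the next lemmas, $D$ has length $j$, its last coordinate is written $y$, and (H$_{j-1}$) is assumed. We use it in the following form.

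**(N)** *Let finitely many computable functions $h_l$ be given on $D'$. After a refinement, either they are all zero, or there is a computable monomial $\mu$ such that all $h_l/\mu$ are analytic and one of them is a unit.*

To obtain (N), prepare the $h_l$ and all $h_l\pm h_{l'}$. These then have constant signs, so one $|h_l|$ is largest throughout $D'$. Take its monomial and apply Lemma 3.1.

The first lemma is a standard finiteness property, see [9].

**Lemma 3.3.** *Let $G(v,u)=\sum_iG_i(v)u^i$ be a convergent series, with $u$ scalar. There are $d\ge1$ and convergent series $H_i$ such that*

$$G=\sum_{i<d}G_i(v)\,\big(u^i+u^dH_i(v,u)\big).$$

*Proof.* The ring of convergent series is Noetherian, so the ideal generated by all the $G_i$ is generated by those with $i<d$, for some $d$. Let $I$ be the ideal that they generate in the variables $(v,u)$. The series $\sum_{i\ge d}G_iu^{i-d}$ belongs to $I+(u^s)$ for every $s$. By Krull's intersection theorem, it belongs to $I$. □

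**Lemma 3.4.** *Let $y$ be an annulus coordinate and let $g$ be computable and analytic. After a refinement of the base, one of the following holds.*

*(a) The function $g$ is prepared on a smaller annulus containing the marked point.*

*(b) There is a refinement $y=r(t')\tilde y$, where $r$ is a computable monomial and $\tilde y$ is a disc coordinate with positive center.*

*Proof.* For a suitable integer $e$, we have $g=G(v,Y,Z)$, where $v$ is a list of small functions of $t'$, $Y=(y/b)^{1/e}$ and $Z=(a/y)^{1/e}$. The product $YZ$ is a small function of $t'$. Regrouping terms gives

$$G=G_+(v,YZ,Y)+Z\,G_-(v,YZ,Z)$$

with convergent series $G_\pm$. Applying Lemma 3.3 to both, we obtain

$$g=\sum_{\alpha\in I}\gamma_\alpha(t')\,y^\alpha\,V_\alpha(v,Y,Z).\tag{3}$$

Here $I\subset\mathbb Q$ is finite, $\gamma_\alpha\in\mathcal M(D')$, and $V_\alpha-1$ lies in the ideal $(Y,Z)$. The $\gamma_\alpha$ need not be computable. We shall recover only those that dominate.

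*Step 1: the dominant term at a given radius.* For $0\le l<|I|$,

$$(y\partial_y)^lg=\sum_\alpha M_{l\alpha}(v,Y,Z)\,\gamma_\alpha y^\alpha,$$

where $M_{l\alpha}(0,0,0)=\alpha^l$ is an invertible Vandermonde matrix.

Fix a small real $\eta_0>0$. A *radius* is a computable positive prepared function $r$ on $D'$ such that $r/b$ and $a/r$ are analytic with residues less than $\eta_0$. At $y=r(t')$, the matrix $M$ and its inverse have analytic entries on $D'$. The functions $h_l=((y\partial_y)^lg)(t',r(t'))$ are computable, so we can apply (N) to them.

If they are all zero, then all $\gamma_\alpha$ are zero and (a) holds. Otherwise, all $\gamma_\beta r^\beta/\mu$ are analytic and one of them is a unit. So some index $\alpha$ *leads at $r$*, in the following sense: $\gamma_\alpha$ is a computable monomial times a unit, and $\gamma_\beta r^\beta/(\gamma_\alpha r^\alpha)$ is analytic for every $\beta$. This property survives further refinements.

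If $r/r'$ is small, $\alpha$ leads at $r$ and $\alpha'$ leads at $r'$, then $(r/r')^{\alpha'-\alpha}$ is bounded. Hence $\alpha\le\alpha'$.

*Step 2: bracketing the marked point.* We maintain radii $r_-$ and $r_+$, with leading indices $\alpha_-\le\alpha_+$. We require that $r_-/r_+$ be small, and that $r_-/y$ and $y/r_+$ be infinitesimal at the marked point. Initially $r_-=a/\eta_1$ and $r_+=\eta_1b$, with a rational $\eta_1\in(0,\eta_0)$.

Suppose that one index $\alpha$ leads at both radii. Restrict $y$ to the annulus bounded by their monomials. For $\beta>\alpha$, the ratio $\gamma_\beta y^\beta/(\gamma_\alpha y^\alpha)$ is an analytic function times $(y/r_+)^{\beta-\alpha}$, so it is small. For $\beta<\alpha$, the same argument applies with $r_-$. By (3), $g$ is $\gamma_\alpha y^\alpha$ times a unit, and (a) holds.

Otherwise $\alpha_-<\alpha_+$. Choose a computable monomial $r$ such that $\gamma_{\alpha_-}r^{\alpha_-}/(\gamma_{\alpha_+}r^{\alpha_+})$ is a unit. By the leading properties, $r_-/r$ and $r/r_+$ are bounded, hence analytic. If either were a unit, one index would lead at both $r_-$ and $r_+$. So both are small, and $r$ is a radius.

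If $y/r$ and $r/y$ are bounded at the marked point, then (b) holds with center $\operatorname{st}(y/r)$. If not, suppose that $y/r$ is infinitesimal there; the other case is symmetric. Step 1 gives an index $\alpha\in[\alpha_-,\alpha_+]$ that leads at $r$. If $\alpha=\alpha_+$, then $\alpha_-$ also leads at $r$, so we may assume $\alpha<\alpha_+$. Replace $(r_+,\alpha_+)$ by $(r,\alpha)$. Since $I$ is finite, the process terminates. □

**Lemma 3.5.** *Let $y$ be a disc coordinate with center $s$, and let $g$ be computable and analytic. After a refinement of the base, either $g=0$ or*

$$g=\mu(t')\,\widehat G(v,y-s),\tag{4}$$

*where $\mu$ is a computable monomial, $v$ is a list of small functions of $t'$, and $\widehat G$ is a convergent series with $\widehat G(0,\cdot)\not\equiv0$.*

*Let $\nu$ be the order of $\widehat G(0,\cdot)$ at zero. If $\nu\ge1$, there is a computable analytic function $\theta$ on $D'$, with residue $s$, such that $\partial_y^{\nu-1}g(t',\theta(t'))=0$.*

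*Proof.* Expand $g$ as in Lemma 3.3, with $u=y-s$. Choose a rational $s_0$ close to $s$ and let $h_l=\partial_y^lg(\cdot,s_0)$ for $l<d$. These functions are computable. The vector $(h_l)$ is obtained from $(G_i)_{i<d}$ through an analytic matrix whose residue is close to $\operatorname{diag}(i!)$, and which therefore has an analytic inverse.

Apply (N). Either $g=0$, or all $G_i/\mu$ are analytic and one of them is a unit. The second case gives (4), and $\nu$ is the least index of such a unit.

Let $\nu\ge1$ and $H=\partial_y^{\nu-1}g/\mu$. The implicit function theorem, applied to $\partial_u^{\nu-1}\widehat G$, gives the analytic function $\theta$. It remains to compute it.

There are a real interval $J$ around $s$ and a real $\eta>0$ with the following property. For $t'\in D'(\eta)$, the representatives of $H(t',\cdot)$ have their first derivative bounded away from zero on $J$ and their second derivative bounded on $J$. By reducing $\eta$, their zeros can be placed as close to $s$ as we wish. Newton's method therefore converges quadratically from one fixed rational point near $s$.

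The functions $H$ and $\partial_yH$ are computable. Fix a sequence of inputs $t'$. By the argument for (U), their routines have error $O(\varepsilon^{M})$ uniformly on $J$, for almost all $k$. The errors of the computed Newton iterates thus satisfy

$$e_{i+1}\le Ce_i^2+C\varepsilon^M.$$

Since $\varepsilon=2^{-2^\ell}$, the error is $O(\varepsilon^M)$ after $\ell+O(1)$ iterations. Each iteration repeats only stage $j$ of the routines. The loop costs $O(\ell^{\,n-j+1})$ operations, which is the amount allowed at stage $j-1$. □

**Proposition 3.6.** *Statement* (H$_j$) *holds for $j=0,\dots,n$.*

*Proof.* Assume (H$_{j-1}$). Prepared functions stay prepared, so it is enough to treat one function $g$. After multiplication by a power of $\varepsilon$, it is analytic. If $y$ is a point, apply (H$_{j-1}$). If $y$ is an annulus coordinate, Lemma 3.4 either finishes the proof or reduces it to a disc.

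For a disc, apply Lemma 3.5. We may assume that $g\neq0$, and we use induction on $\nu$. If $\nu=0$, then $g$ is prepared.

Let $\nu\ge1$. If $y=\theta(t')$ at the marked point, replace the disc by a point through the substitution $y=\theta(t')$, and apply (H$_{j-1}$).

Otherwise substitute $y=\theta(t')\pm w$, with the sign that makes $w$ positive at the marked point. Let $w$ be an annulus coordinate with radii $\varepsilon^M$ and $1$, where $M$ is large. This is a refinement, and Taylor's formula gives

$$g/\mu=\sum_{i\le\nu-2}\beta_i(t')\,w^i+w^\nu U(t',w),\tag{5}$$

where $U$ is a unit. Apply Lemma 3.4. In case (a) we are done. In case (b), we have $w=r\tilde y$, where $\tilde y$ is a disc coordinate with center $\tilde s>0$. Apply Lemma 3.5 again. Either $g=0$, or we obtain a representation (4) with a series $\widetilde G$ of order $\tilde\nu$. We claim that $\tilde\nu<\nu$.

Fix $t'$ at the marked point of the new base, where $r$ is infinitesimal. Let $\lambda$ be the largest of $r^\nu$ and the $|\beta_i|r^i$. By (5), for real $\sigma$ near $\tilde s$, the standard part of $g/(\mu\lambda)$ at $\tilde y=\sigma$ is $Q(\sigma)$. Here $Q$ is a nonzero real polynomial of degree at most $\nu$, with no term of degree $\nu-1$.

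The function $\widetilde G(0,\sigma-\tilde s)$ is also the standard part of a constant multiple of $g$, and it is not identically zero. The two functions are therefore proportional, and $\tilde\nu$ is the multiplicity of $\tilde s$ as a root of $Q$. Multiplicity $\nu$ would make $Q$ a multiple of $(\sigma-\tilde s)^\nu$. This is impossible, because that polynomial has a nonzero term of degree $\nu-1$. The claim follows and the induction is complete. □

### 3.3. Convergence result

**Lemma 3.7.** *There is a routine with $O(\ell^n)$ operations whose output satisfies (2) for $p=p_k$ and $\ell=\ell_k$, for almost all $k$.*

*Proof.* Write $\varphi_k$ for the merit function of the $k$th problem, and let $z_k^*\in[-1,1]^n$ minimize it over $\mathbb R^n$. Let $D$ be the cell made of $n$ discs with centers $\operatorname{st}(z^*)$, marked at $z^*$.

The function $\varphi$ is analytic in $(p,\rho,z)$ near $(\operatorname{st}p,0,\operatorname{st}z^*)$. It therefore defines an analytic function on $D$, and this function is computable with one evaluation. Its partial derivatives are computable and vanish at the marked point.

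Proposition 3.6 gives a refinement $\Phi:\widetilde D\to D$ on which these derivatives are prepared. A nonzero prepared function has no zero on the cell. Hence

$$\nabla\varphi\circ\Phi=0\quad\text{on some }\widetilde D(\eta).$$

By (U), $\nabla\varphi_k\circ\Phi_k$ is uniformly negligible on $\widetilde D_k(\eta)$.

Take a computable point $t^\circ\in\widetilde D(\eta/2)$. The region $\widetilde D_k(\eta)$ is convex when the annulus coordinates are replaced by their logarithms. So $t^\circ$ is joined to the marked point by a path whose image under $\Phi_k$ has length at most $\varepsilon^{-C}$. It follows that $\varphi_k(\Phi_k(t_k^\circ))-\varphi_k(z_k^*)$ is negligible.

By Lemma 3.2, $\Phi(t^\circ)$ is computable. A routine that approximates it within $\varepsilon^7$ satisfies (2), because $\rho^2=\varepsilon^6$. □

We now state the main result of this section. From here on, $\varepsilon$ is again a real number.

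**Theorem 3.8.** *For every analytic family there is a constant $C$ such that, for all $p\in P$ and all $\varepsilon\in(0,1)$, one of the first $C\,L(\varepsilon)^n$ points evaluated by Algorithm 1 is an $\varepsilon$-solution of (1).*

*Proof.* Call a routine *fast* if it performs $O(\ell^n)$ operations. We claim that there is $i_0$ such that, for all $\ell\ge i_0$ and all $p\in P$, some fast routine of index at most $i_0$ achieves (2).

If not, then for every $k$ there are $\ell_k\ge k$ and $p_k\in P$ on which all fast routines of index at most $k$ fail. This contradicts Lemma 3.7.

Given $\varepsilon$, choose a power of two $\ell=O(L(\varepsilon))$ such that $\ell\ge i_0$, $\varepsilon(\ell)\le\varepsilon$, and Lemma 2.1 applies. Thread $i$ receives one operation out of every $2^i$. All fast threads of index at most $i_0$ therefore complete their run for $\ell$ within $O(\ell^n)$ operations in total. Lemma 2.1 concludes the proof. □

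In other words, for $N\ge C$, the best of the first $N$ points has error at most

$$\exp\big(-\exp((N/C)^{1/n})\big).$$

This is an R-superlinear rate, and it is the same for all members of the family.

**Corollary 3.9.** *For every analytic family there is a constant $C$ such that the following hold for all $p\in P$.*

*(i) For $\varepsilon\in(0,1)$, one of the first $C\,L(\varepsilon)^n$ points satisfies $\|c_p(x)\|\le\varepsilon$ or $\chi_p(x)\le\varepsilon$.*

*(ii) If (1) is feasible, the verdict is "feasible" for all $N\ge C$.*

*(iii) If (1) is infeasible, the verdict is "infeasible" for all $N\ge C\,L(\delta_p)^n\log(L(\delta_p)+2)$.*

*Proof.* For (i), we may assume that $\varepsilon$ is small. At an $\varepsilon^6$-solution $x$, the function $h=\|c_p\|^2$ is within $C\varepsilon^6$ of its minimum. Comparing $h(x)$ with $h(x+\varepsilon^3d)$ gives $-d^\top\nabla h(x)\le C\varepsilon^3$ for every $d$ in the definition of $\chi_p$. If $\|c_p(x)\|>\varepsilon$, then $\chi_p(x)\le C\varepsilon^2\le\varepsilon$.

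For (ii), apply Theorem 3.8 with $\varepsilon=\zeta_N$. For large $N$ we have $C\,L(\zeta_N)^n=CN/\log(N+2)\le N$.

For (iii), the lower bound on $N$ gives $\zeta_N<\delta_p$. □

**Remark.** Inequality constraints $c_i\le0$, measured by their positive parts, can be added in Theorem 3.8 without increasing $n$. In Lemma 3.7, form $\varphi$ from the equalities and from the inequalities that are violated at $z^*_k$, a set that is constant for almost all $k$. Prepare the $c_i\circ\xi_\rho$ together with $\nabla\varphi$. They then have constant signs on the refined cell, so $\varphi$ agrees there with the true merit function.

## 4. A lower bound

A *method of order $r$* is a deterministic rule that chooses points of $X$ one after another. At each point it receives all derivatives of $f_p$ and $c_p$ up to order $r$, and it then gives a current verdict. The method may be told the target accuracy $\varepsilon$, and its computing power is unrestricted. If it stops, we regard it as repeating its last point and its last verdict.

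### 4.1. Construction and basic results

Let $\mathcal B$ be the algebra of bounded holomorphic functions on the polydisc $\{x\in\mathbb C^n:|x_i|<2\}$ that are real at real points, with the supremum norm. We consider pairs $(g,B)$ with $g\in\mathcal B^n$ and $B\in\mathcal B^{(n+1)\times(n+1)}$. The distance between two pairs is the largest norm of an entry of their difference.

A pair is *admissible* if it is within $\eta_0$ of $(\mathrm{id},I)$, where $\eta_0$ is a small constant depending only on $n$. By Cauchy's estimates, we may assume that $g-\mathrm{id}$ is $1/4$-Lipschitz on $X$ in the maximum norm.

For $\omega>0$ and $q\in\{0,1\}$, put $g_{n+1}=q$ and

$$f=0,\qquad c(x)=\sum_{i=1}^{n+1}\omega^{i-1}g_i(x)B_i(x),\tag{6}$$

where $B_i$ is the $i$th column of $B$. We drop the index $p$ from $\delta$ and $\chi$.

**Lemma 4.1.** *Let $(g,B)$ be admissible, let $\omega$ be sufficiently small, and put $\varepsilon=\omega^n/2$.*

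*(i) If $q=0$, then $\delta=0$. If $q=1$, then $\varepsilon\le\delta\le4\varepsilon$.*

*(ii) If $x\in X$ and $\|g(x)\|_\infty\ge\sqrt\omega$, then $\|c(x)\|>\delta+\varepsilon$ and $\chi(x)>\varepsilon$.*

*Proof.* Write $c=Bw$ with $w_i=\omega^{i-1}g_i$, so that $\|w\|/2\le\|c\|\le2\|w\|$. The map $g$ has a zero in $X$ by the contraction principle. This gives (i).

For (ii), let $w'=(w_1,\dots,w_n,0)$. Then $\|w'\|\ge\omega^{n-1}\|g\|\ge\omega^{n-1/2}$, which gives the first inequality.

Let $v=Dg(x)^{-1}g(x)$. We have $v=x+O(\eta_0)$ and $\|v\|\le2\|g\|$. Moreover,

$$Dc\,v=Bw'+\sum_iw_i\,DB_i\,v .$$

Both $c$ and $Dc\,v$ differ from $w'$ by $O(\eta_0+\sqrt\omega)\|w'\|$. Hence

$$v^\top\nabla\|c\|\ge\|w'\|/2\ge\omega^{n-1}\|v\|/4 .$$

The direction $d=-v/(2\|v\|)$ satisfies $x+d\in X$, because $v_i$ has the sign of $x_i$ whenever $|x_i|\ge1/2$. Thus $\chi(x)\ge\omega^{n-1}/8>\varepsilon$. □

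**Lemma 4.2.** *There is $\kappa_n>0$ with the following property. Fix a method of order $r$ and $\eta\in(0,\eta_0/2]$. Let $\omega$ be sufficiently small, depending only on $n$, $r$ and $\eta$, and put $L=L(\omega)$.*

*Then every pair within $\eta_0/2$ of $(\mathrm{id},I)$ can be moved by at most $\eta$, and $q$ can be chosen, so that the following hold on problem (6) for some $N\ge\kappa_n(L/\log L)^n$:*

*(i) the first $N$ points of the method satisfy $\|g(x)\|_\infty\ge\sqrt\omega$;*

*(ii) its verdict after these $N$ points is wrong.*

*Proof.* Set

$$\Lambda=L^{n+1},\qquad S=\lfloor L/\log\Lambda\rfloor-1,\qquad J=\Big\lfloor\frac{S-2}{2n}\Big\rfloor,\qquad N=J^n-1,$$

and $t_s=\exp(-\Lambda^s)$. For large $L$, we have $\kappa_n(L/\log L)^n\le N<L^n$. We also have $t_{s+1}=t_s^\Lambda$ and $\omega\le t_S^\Lambda$.

We start with $q=0$ and modify the pair while the method runs. Each point is given a *depth* in $\{1,\dots,n+1\}$ when it is queried. The following invariant is maintained: for a point of depth $i$, the values of $g_1,\dots,g_i$ at that point never change afterwards, with

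$$|g_l|<t_S\ \text{ for }l<i,\qquad |g_i|\ge t_S\ \text{ if }i\le n.$$

*Step 1: changing $g_i$ without changing past answers.* Let $\Delta\in\mathcal B$ have norm at most one and vanish to order $r+1$ at all earlier points of depth at least $i$. Define

$$\Pi=\prod_{x'}\Big(1-\frac{g_{l(x')}}{g_{l(x')}(x')}\Big)^{r+1},$$

where $x'$ runs over the earlier points whose depth $l(x')$ is less than $i$. Telescoping gives

$$\Pi=1+\sum_{l<i}g_lS_l,\qquad\|S_l\|\le A\,(4/t_S)^A,\qquad A=(r+1)N.$$

Make the replacements

$$g_i\leftarrow g_i+\Delta,\qquad B_l\leftarrow B_l+\omega^{i-l}\Delta S_lB_i\quad(l<i).\tag{7}$$

They change $c$ by exactly $\omega^{i-1}\Delta\,\Pi\,B_i$, which vanishes to order $r+1$ at every earlier point. All earlier answers remain valid, and so does the invariant.

The change in $B$ is at most $2\omega A(4/t_S)^A$. Since $A/\Lambda\to0$ and $\omega\le t_S^\Lambda$, this is less than $\eta/(nN+1)$ for large $L$.

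*Step 2: answering a query $x$.* Proceed as follows for $i=1,2,\dots,n$. For each earlier point $x'$ of depth at least $i$, consider the functions

$$g_i-g_i(x')\qquad\text{and}\qquad x_l-x'_l\quad(l>i).$$

Let $\psi_{x'}$ be one with the largest absolute value at the query point. Apply (7) with

$$\Delta=\pm\frac\eta N\prod_{x'}(\psi_{x'}/6)^{r+1},$$

choosing the sign so that $|g_i(x)|$ increases by $|\Delta(x)|$. If now $|g_i(x)|\ge t_S$, give $x$ depth $i$ and stop. If this never happens, give $x$ depth $n+1$. Then answer the query with the current $c$.

Each $\Delta$ has norm at most $\eta/N$, so every $g_i$ moves by at most $\eta$ in total.

*Step 3: a deep point has predecessors at all scales.* Let $1\le s<S$, and let $x$ have depth at least $i$, with $|g_i(x)|<t_{s+1}$. Then $|\Delta(x)|<t_{s+1}$ at the moment when level $i$ was treated for $x$. For large $L$,

$$(\eta/N)(t_s/6)^A\ge t_s^{2A+1}\ge t_{s+1}.$$

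So some factor satisfies $|\psi_{x'}(x)|<t_s$. This earlier point $x'$ has depth at least $i$, and

$$|g_i(x')|\le2t_s,\qquad|x'_l-x_l|\le t_s\quad(l>i).$$

If $|g_i(x')|<t_{s+1}$, repeat the argument from $x'$. The repetition ends after fewer than $N$ moves.

Thus, for every point $x$ of depth greater than $i$ and every $1\le s<S$, there is a point $x^s$ of depth at least $i$ such that

$$t_{s+1}\le|g_i(x^s)|\le2t_s,\qquad|x^s_l-x_l|\le Nt_s\quad(l>i).\tag{8}$$

*Step 4: counting.* For $1\le i\le n$, let $\Sigma_i$ be the set of the $J$ even integers in $(2J(n-i),\,2J(n-i+1)]$, and let $\sigma_i=\min\Sigma_i$. We claim that, if $x$ has depth greater than $i$, then at least $J^i$ distinct queried points lie within $iNt_{\sigma_i}$ of $x$ in the coordinates $l>i$. For $i=0$ the radius is read as zero, and $x$ itself is the required point.

Let $i\ge1$. Apply the claim for $i-1$ to each point $x^s$ with $s\in\Sigma_i$. This gives $J$ groups of $J^{i-1}$ points, and by (8) all of them are within the required distance of $x$. It remains to show that the groups are disjoint.

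Let $s<s'$ in $\Sigma_i$ and put $d=x^s-x^{s'}$. By (8), the values of $g_i$ at these two points differ by at least $t_{s+1}/2$. The Lipschitz bound on $g-\mathrm{id}$ gives $\|d\|_\infty\ge t_{s+1}/3$.

For $l<i$, both values of $g_l$ are less than $t_S$ in absolute value. Hence

$$|d_l|\le2t_S+\|d\|_\infty/4<\|d\|_\infty .$$

The two points are therefore separated by at least $t_{s+1}/3$ in some coordinate $l\ge i$. In these coordinates each group has radius at most $nNt_{s+2}$, which is less than $t_{s+1}/6$. This proves the claim.

A point of depth $n+1$ would thus require $J^n>N$ queries. So all $N$ points have depth at most $n$, and $\|g\|_\infty\ge t_S\ge\sqrt\omega$ at each of them. This is (i).

*Step 5: the verdict.* If the verdict after $N$ queries is "infeasible", keep $q=0$. Otherwise apply (7) with $i=n+1$ and $\Delta=1$. This is allowed because no point has depth $n+1$. It changes $q$ to one and leaves all answers unchanged.

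By Lemma 4.1, the verdict is wrong in both cases. There have been at most $nN+1$ modifications of $B$, so $B$ has moved by at most $\eta$. □

### 4.2. Lower bound result

**Theorem 4.3.** *For every $n\ge1$ there is $\kappa>0$ with the following property. For every $r\ge0$ and every method of order $r$, there are an analytic family with $m=n+1$ and $P=[0,1]^2$, parameters $p_k\in P$, accuracies $\varepsilon_k\to0$, and integers*

$$N_k\ge\kappa\left(\frac{L(\varepsilon_k)}{\log L(\varepsilon_k)}\right)^n$$

*such that, for every $k$:*

*(i) either $\delta_{p_k}=0$ or $\varepsilon_k\le\delta_{p_k}\le4\varepsilon_k$;*

*(ii) on problem $p_k$ with target accuracy $\varepsilon_k$, each of the first $N_k$ points satisfies $\|c_{p_k}(x)\|>\delta_{p_k}+\varepsilon_k$ and $\chi_{p_k}(x)>\varepsilon_k$;*

*(iii) the verdict after $N_k$ evaluations is wrong.*

*Proof.* We construct a pair that depends analytically on $\omega$,

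$$(g,B)(\omega)=(\mathrm{id},I)+\sum_{k\ge1}\frac{h_k(\omega)}{h_k(\omega_k)}\,E_k,\qquad h_k(\omega)=\prod_{j<k}(\omega-\omega_j).\tag{9}$$

Suppose that $\omega_j$ and $E_j$ have been chosen for $j<k$. Put

$$\eta_k=\frac{\eta_0}{2}\,6^{-k}\prod_{j<k}\frac{\omega_j}{2}.$$

Choose $\omega_k$ small enough for Lemma 4.1 and for Lemma 4.2 with $\eta=\eta_k$, and such that $\omega_k\le\omega_{k-1}/2$ if $k\ge2$. Set $\varepsilon_k=\omega_k^n/2$. Apply Lemma 4.2 to the partial sum of (9) over $j<k$, evaluated at $\omega_k$. Let $E_k$ be the resulting displacement and let $q_k$ be the chosen value of $q$.

For complex $|\omega|<2$, we have $|h_k(\omega)|\le3^k$, while $|h_k(\omega_k)|\ge\prod_{j<k}(\omega_j/2)$. So the $k$th term of (9) has norm at most $2^{-k}\eta_0/2$. All partial sums are therefore within $\eta_0/2$ of $(\mathrm{id},I)$, as Lemma 4.2 requires, and the series converges uniformly.

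Formula (6) now defines an analytic family with parameter $p=(\omega,q)\in[0,1]^2$. At $\omega=\omega_k$, the terms of index greater than $k$ vanish. Hence the member $p_k=(\omega_k,q_k)$ is exactly the problem constructed at step $k$. Since $L(\varepsilon_k)=L(\omega_k)+O(1)$, Lemmas 4.1 and 4.2 give all the assertions. □

A uniform order of convergence greater than one would give a bound of $O(L(\varepsilon))$ evaluations. Theorem 4.3 rules this out for $n\ge2$.

Each feasible problem in the construction is regular: it has a unique solution, at which the Jacobian has full column rank. The Gauss–Newton method converges quadratically near that solution. The cost in Theorem 4.3 is thus one that a local analysis of a single problem does not reveal.

## 5. Conclusion

For compact analytic families on a box, infeasibility can be detected without regularity assumptions and without a feasibility tolerance. The verdict is correct from some point on, and the number of evaluations needed is polynomial in $\log\log(1/\delta_p)$ as the least violation $\delta_p$ tends to zero. The exponent $n$ in this bound is optimal among deterministic general-purpose methods that use derivatives of bounded order.

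The results have several limits. The constant in Theorem 3.8 comes from a compactness argument, so the algorithm cannot tell when its verdict has become final unless a bound on that constant is supplied. The arithmetic is exact, and the search over routines makes numerical experiments pointless. The domain is bounded, so the constraint $e^x\le0$ on the whole line, mentioned in [1], is not covered. In the lower bound, the family is chosen after the method, so nothing is claimed about methods tailored to one known family.

Three questions remain open here. The first is to close the gap of a factor $(\log L)^n$ between Theorems 3.8 and 4.3. The second is whether randomization helps. The third is whether a practical barrier method can attain a uniform superlinear rate.
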